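# Estimating Surface Normals near Sharp Edges: How Far Round Neighborhoods Are from Optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we determine how much is gained by adapting the neighborhood size in least square normal estimation, and how much more can be gained by any method. The data are $m$ evenly distributed samples of a convex height field in $\mathbb R^3$ with bounded slope and no curvature bound. The heights carry independent Gaussian noise of a fixed, known size. The worst case root mean square error of the normals has order $m^{-1/10}$ for disks of the best common radius, and $m^{-1/8}$ for the best radius at each point, the radii being independent of the noise. We prove that the best order for any algorithm is $m^{-1/7}$, and we attain it with elliptical neighborhoods. Up to a logarithmic factor, this order also holds for differences of two such height fields, which may have concave edges. For curves in $\mathbb R^2$, adapting the radius is already optimal. The bounds are derived in every dimension.

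*Keywords:* normal estimation; sharp features; neighborhood shape; minimax lower bound; Macbeath regions.

## 1. Introduction

Range scanners are routinely pointed at machine parts and buildings, whose surfaces have edges, corners and tight fillets. Most uses of the resulting point cloud data (PCD) need a normal at every point, and normals are hardest to estimate near these features.

The usual estimate is the normal of a plane fitted to nearby points. Hoppe et al. [12] use one neighborhood size for the whole PCD. Mitra, Nguyen and Guibas [15] bound the error in terms of the curvature, the noise and the sampling density, and choose a separate radius at each point by minimizing their bound. The bound is infinite at a sharp edge. They nevertheless test the method on a model with edges, and mark the points whose error exceeds $5^\circ$.

We would like to know how far this idea can be taken. On surfaces with edges, how much does a perfect choice of radii gain over a single radius, and can another method do better?

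We answer both questions for height fields of bounded slope, with evenly distributed samples and noise along the known vertical direction. For convex height fields and Gaussian noise of fixed size, the worst case root mean square (RMS) angular error with $m$ samples has the following orders.

| Method | Curves in $\mathbb R^2$ | Surfaces in $\mathbb R^3$ |
|---|---|---|
| Least squares, best common radius | $m^{-1/8}$ | $m^{-1/10}$ |
| Least squares, best radius at each point | $m^{-1/6}$ | $m^{-1/8}$ |
| Best possible algorithm | $m^{-1/6}$ | $m^{-1/7}$ |

Every entry is both an upper and a lower bound. In the first two rows the radii may depend on the true surface, but not on the noise. In the last row the algorithm is given only the data, the noise level and the sampling parameters.

We also find the optimal fraction of points whose error exceeds a small angle $\theta$. For a grid scan in $\mathbb R^3$ with fixed noise, it has order $\min(1,m^{-2/7}\theta^{-12/7})$. At the cost of a logarithm, our upper bounds extend to differences of convex functions. Up to a vertical scaling, these include all polyhedral terrains and all surfaces built from finitely many smooth ones by taking maxima and minima.

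### 1.1. Related Work

Aamari and Levrard [1] give minimax bounds for tangent estimation on smooth manifolds of positive reach, which excludes edges. Practical methods that preserve edges have been proposed by Boulch and Marlet [4], among others.

Candès and Donoho [6] found a similar ladder of three rates in tomography, for linear, wavelet and curvelet methods. Their images are smooth away from a smooth edge curve, and their parabolic scaling suggests the exponent $1/7$ for a single smooth crease. Our surfaces may have infinitely many edges and corners, with no regularity assumed of either.

For Lipschitz convex functions of two variables, the heights can be estimated in $L^2$ at the rate $m^{-1/3}$, up to logarithms [3]. Delalande and Mérigot [9] prove that such functions satisfy $\|\nabla f-\nabla g\|_2\le C\|f-g\|_2^{1/3}$. Together these results give about $m^{-1/9}$ for the normals. To our knowledge, the optimal rate for this class was not known.

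Convexity is used to select a bandwidth by Dümbgen [10] and by Cai and Low [5] in one variable. Datta et al. [8] use it with axis-parallel windows to obtain confidence bands for the heights in several variables.

Our two geometric estimates have close precedents. The width bound (4) is in the spirit of the stability theorem of Chazal et al. [7]. The volume bound (6) is a summed form of the count of small Macbeath regions by Arya et al. [2, Theorem 4.2], and the use of polarity is their idea. We prove both directly. We also borrow the median of means [17], Lepski's comparison of scales [14], and Nemirovski's multiscale constraints on residuals [16].

### 1.2. Paper Overview

Section 2 describes the model and shows that most samples lie in a large, nearly flat region. Section 3 analyzes round neighborhoods, and Section 4 analyzes elliptical ones. Section 5 proves the lower bound for all algorithms and gives the dependence on a curvature bound, when there is one. Section 6 concludes.

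## 2. Surfaces without a Curvature Bound

### 2.1. Modeling

We work in $\mathbb R^{d+1}$, so $d=1$ for curves and $d=2$ for surfaces. Let $B$ be the closed unit ball of $\mathbb R^d$. We write $|Q|$ for the volume of a set $Q$, $e_1,\dots,e_d$ for the coordinate vectors, and $x^1$ for the first coordinate of $x$.

The PCD consists of points $(x_i,z_i)$, $1\le i\le m$, where the $x_i\in2B$ are fixed and
$$z_i=g(x_i)+n_i .$$
The $n_i$ are independent, with mean zero and variance at most $\sigma^2$. As in [15], $\sigma$ is part of the input. By *Gaussian noise* we mean $n_i\sim N(0,\sigma^2)$.

The samples are always *evenly distributed*: every ball of radius $r_0$ contains at most $K$ of the $x_i$, and contains at least one if it lies in $2B$. We take $K$ large enough to allow *the grid* $(r_0/\sqrt d)(\mathbb Z+\frac12)^d\cap2B$. The letters $c$ and $C$ denote positive constants that depend only on $d$ and $K$ and may change from line to line. We put
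$$\rho=r_0^{-d},\qquad \nu=\sigma^2/\rho,$$
and assume that $r_0$ and $\nu$ are below a small constant.

If a convex set $Q$ contains a ball of radius $2r_0$, the number $k(Q)$ of samples in it satisfies
$$k(Q)\le C\rho|Q|,\qquad\text{and}\qquad k(Q)\ge c\rho|Q|\ \text{ if }Q\subset2B. \tag{1}$$
To see this, center that ball at the origin, so that $Q+r_0B\subset\frac32Q$ and $\frac12Q+r_0B\subset Q$. Then integrate $k(y+r_0B)$ over $y\in\frac32Q$ and over $y\in\frac12Q$. In particular, $m$ has order $\rho$.

Let $\mathcal C$ be the class of convex 1-Lipschitz functions on $\mathbb R^d$. A convex 1-Lipschitz function on $2B$ always extends to a member of $\mathcal C$. Let $\mathcal D=\{g_1-g_2:g_1,g_2\in\mathcal C\}$. Other slope bounds change only the constants.

For a convex function, $\nabla g(x)$ denotes an arbitrary fixed subgradient, and for a difference it denotes the difference of two subgradients. Our lower bounds use only points where $g$ is differentiable.

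Errors are measured away from the boundary, on $I=\{i:x_i\in B\}$. Let $\alpha_i$ be the angle between the estimated undirected normal and $(-\nabla g(x_i),1)$. We study
$$F(\theta)=\frac1{\#I}\sum_{i\in I}\Pr(\alpha_i>\theta),\qquad \mathrm{MSE}=\frac1{\#I}\sum_{i\in I}\mathbb E\,\alpha_i^2=\int_0^{\pi/2}2\theta F(\theta)\,d\theta .$$
The angle between two planes with slopes $a$ and $b$ is at most $|a-b|$. It is at least $|a-b|/2$ when $|a|,|b|\le1$.

We use John's theorem [13]. Every convex body $Q\subset\mathbb R^d$ satisfies $b+W\subset Q\subset b+dW$ for some point $b$ and some ellipsoid $W$ centered at the origin. If $Q=-Q$, we may take $b=0$ and replace $d$ by $\sqrt d$.

### 2.2. Width of the Flat Regions

Let $G$ be convex and 4-Lipschitz, and put
$$\Delta_x(y)=G(x+y)+G(x-y)-2G(x).$$
This function of $y$ is convex and even, and vanishes at $0$. It is the sum of the first order remainders at $y$ and $-y$, so
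$$0\le G(x+y)-G(x)-\nabla G(x)\cdot y\le\Delta_x(y). \tag{2}$$
If $f$ is a signed sum of convex functions whose unsigned sum is $G$, then (2), applied to each term, gives
$$|f(x+y)-f(x)-\nabla f(x)\cdot y|\le\Delta_x(y). \tag{3}$$
For a tolerance $h>0$, the *flat region* of sample $i$ is the symmetric convex body
$$S_i=\{y\in B:\Delta_{x_i}(y)\le h\}.$$

We first show that few flat regions are thin. Let $r_0\le t\le1$ and $s=2\sqrt d\,t$. Suppose that some $x\in x_i+r_0B$ has $\sum_j\Delta_x(se_j)\le h/2$. The convex hull of the points $\pm se_j$ contains $2tB$. By (2), $G$ minus an affine function then lies in $[0,h/2]$ on $x+2tB$. This ball contains $x_i+tB$, so $tB\subset S_i$.

Thus, if $tB\not\subset S_i$, the sum exceeds $h/2$ on all of $x_i+r_0B$. A convex 4-Lipschitz function $\varphi$ of one variable satisfies
$$\int_{\mathbb R}\big(\varphi(u+s)+\varphi(u-s)-2\varphi(u)\big)\,du=s^2\big(\varphi'(\infty)-\varphi'(-\infty)\big)\le8s^2 .$$
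Hence $\int_{2B}\sum_j\Delta_x(se_j)\,dx\le Ct^2$. Each $x$ lies in at most $K$ of the balls $x_i+r_0B$, and it follows that
$$\#\{i\in I:tB\not\subset S_i\}\le C\rho\,t^2/h. \tag{4}$$

### 2.3. Volume of the Flat Regions

We next show that flat regions of small volume are rare. Assume $h\le1$, and let $J=\{i\in I:2r_0B\subset S_i\}$. For $i\in J$, let $\psi_i(y)$ be the remainder in (2) at $x=x_i$, and define
$$P_i=\{y:x_i+y\in2B,\ \psi_i(y)\le h\},\qquad D_i=\nabla G(x_i)+hP_i^\circ .$$
Here $P^\circ=\{w:w\cdot y\le1\text{ for all }y\in P\}$ is the polar body. Note that $P_i$ is a convex body with $0$ in its interior.

Every $\xi\in D_i$ is almost a supporting slope:
$$G(x)\ge G(x_i)+\xi\cdot(x-x_i)-h\qquad\text{for all }x\in2B. \tag{5}$$
Indeed, write $\xi=\nabla G(x_i)+hw$ and $y=x-x_i$. If $y\in P_i$, then $hw\cdot y\le h$. Otherwise $(h/\psi_i(y))\,y\in P_i$ by convexity, so $hw\cdot y\le\psi_i(y)$. Either inequality gives (5). Taking $x=x_i+\xi/|\xi|$ in (5) shows that $D_i\subset5B$.

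By John's theorem, $b_i+W_i\subset P_i^\circ\subset b_i+dW_i$. Since $0\in P_i^\circ$, we have $P_i^\circ\subset2dW_i$, and so $W_i^\circ/(2d)\subset P_i$. If both $y$ and $-y$ lie in $P_i$, then $|y|\le2$ and $\Delta_{x_i}(y)\le2h$, so $y/2\in S_i$. Therefore $W_i^\circ\subset4dS_i$. Put
$$U_i=\nabla G(x_i)+h\big(b_i+\tfrac12W_i\big)\subset D_i .$$
Since $|W_i||W_i^\circ|=|B|^2$, we have $|U_i|\ge ch^d/|S_i|$.

Suppose that $\xi\in U_i\cap U_j$ and $w\in W_i$. Then $\xi+hw/2\in D_i$. We apply (5) to this slope with $x=x_j$, and to $\xi\in D_j$ with $x=x_i$. Adding the two inequalities gives $w\cdot(x_j-x_i)\le4$. Hence
$$x_j\in x_i+4W_i^\circ\subset x_i+16dS_i .$$
Let $N(\xi)$ be the number of sets $U_j$ that contain $\xi$. By (1), $N(\xi)\le C\rho|S_i|$ on $U_i$. Thus
$$\sum_{i\in J}\frac{ch^d}{\rho|S_i|^2}\le\sum_{i\in J}\int_{U_i}\frac{d\xi}{N(\xi)}=\Big|\bigcup_{i\in J}U_i\Big|\le|5B|,$$
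that is,
$$\sum_{i\in J}|S_i|^{-2}\le C\rho\,h^{-d}. \tag{6}$$

The right hand side is the order of this sum for a paraboloid. Edges and corners, however many, cannot raise it by more than a constant factor.

## 3. Normal Estimation with Round Neighborhoods

### 3.1. Least Square Method

Given a radius $r\le1$, we fit a plane by ordinary or total least squares to the $k$ points with $|x_j-x_i|\le r$. This is the disk of samples analyzed in [15, Section 3.1]. Neighborhoods cut out by spheres in $\mathbb R^{d+1}$ are treated at the end of the section. We consider only radii for which the positions $x_j$ affinely span $\mathbb R^d$.

As in [15], let $M$ be the covariance matrix of the $k$ points. Let $M_{11}$ be its $d\times d$ block for the positions, and $M_{13}$ the vector of covariances between position and height.

For the lower bounds we use a single edge, the *wedge* $g(x)=\max(x^1,0)$. We look only at samples with $x_i^1<0$. There the true normal is vertical and the noise acts along it, as in [15].

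### 3.2. Eigen-analysis of $M$

If the estimated normal is horizontal, then $\alpha_i=\pi/2$. Otherwise we write it as $(v,1)$, so that $\tan\alpha_i=|v|$ and
$$(M_{11}-\lambda\,\mathrm{Id})\,v=-M_{13}.$$
For ordinary least squares $\lambda=0$. For total least squares $\lambda$ is the smallest eigenvalue of $M$, which lies between $0$ and the smallest eigenvalue of $M_{11}$. Let $\mu\le r^2$ be the largest eigenvalue of $M_{11}$. In both cases,
$$\tan\alpha_i\ge|M_{13}|/\mu. \tag{7}$$

### 3.3. Estimating Entries of $M$

Let the noise be Gaussian. The component of $M_{13}$ along a top unit eigenvector of $M_{11}$ is Gaussian with variance $\sigma^2\mu/k$. By (7) and (1), for every $\epsilon>0$,
$$\Pr(\tan\alpha_i\le\epsilon)\le\frac{\epsilon\sqrt{\mu k}}\sigma\le C\epsilon\,\frac{r(r+r_0)^{d/2}}{\sqrt\nu}. \tag{8}$$

Now let $r\ge32r_0$. Each of the two disks of radius $r/16$ centered at $x_i\pm(r/4)e_1$ contains at least $ck$ samples. If $-r/8\le x_i^1<0$, then $g\ge r/16$ on one disk and $g=0$ on the other. The noise free part of the first entry of $M_{13}$ is therefore
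$$\frac1{2k^2}\sum_{j,l}(x_j^1-x_l^1)\big(g(x_j)-g(x_l)\big)\ge cr^2, \tag{9}$$
because no term is negative. The noise part has variance at most $\sigma^2r^2/k$. By (7) and Chebyshev's inequality, there is a constant $c_0>0$ such that
$$\Pr(\tan\alpha_i\le c_0)\le C\nu/r^{d+2}\qquad\text{when }-r/8\le x_i^1<0. \tag{10}$$

For the upper bounds, let $g=g_1-g_2\in\mathcal D$ and $G=g_1+g_2$, and use ordinary least squares with $r\ge32r_0$. Placing the two small disks along an arbitrary direction shows that every eigenvalue of $M_{11}$ is at least $cr^2$. Put $\beta_i(r)=\max_{|y|\le r}\Delta_{x_i}(y)/r$, which is at most $4$. By (3), the bias of the slope is at most $C\beta_i(r)$. Its covariance is at most $\sigma^2M_{11}^{-1}/k$. Thus
$$\mathbb E\,\alpha_i^2\le C\beta_i(r)^2+C\nu/r^{d+2}. \tag{11}$$
By (4) with $t=r$ and $h=\theta r$, the fraction of samples with $\beta_i(r)>\theta$ is at most $Cr/\theta$.

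### 3.4. Error Bounds for the Estimated Normals

Put $R=\nu^{1/(d+2)}$ and $R'=\nu^{1/(d+3)}$. We assume $\sigma\ge Cr_0$, so that $R\ge32r_0$.

*A radius for each point.* Give sample $i$ a list of radii $r_i,r_i/2,r_i/4,\dots$, where $r_i\le1$ does not depend on the noise. On the wedge, suppose that $-R\le x_i^1<0$. For a large constant $\Lambda\ge8$, the bounds (10) for the listed radii $r\ge\Lambda R$ sum to at most $1/4$. For a small constant $\epsilon\le c_0$, the bounds (8) for the other listed radii also sum to at most $1/4$. With probability at least $1/2$, every listed radius therefore gives $\tan\alpha_i>\epsilon$. These samples form a fraction at least $cR$ of $I$, so $\mathrm{MSE}\ge cR$.

Conversely, let $g\in\mathcal D$ and $\theta_j=4\cdot2^{-j(d+2)/2}$. At sample $i$, use the largest radius $2^jR\le1$ for which $\beta_i(2^jR)\le\theta_j$. The index $j=0$ always qualifies, and (11) gives $\mathbb E\,\alpha_i^2\le C\theta_j^2$. The last available index has $\theta_j^2\le C\nu$. Any other index $j$ is used only when $j+1$ fails, which happens for a fraction at most $C2^jR/\theta_j$ of the samples. Hence
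$$\mathrm{MSE}\le C\nu+CR\sum_{j\ge0}2^j\theta_j\le CR .$$

*A common radius.* Since $\nu$ is small, $R'\ge\Lambda R$. On the wedge, if $r\ge R'$, then (10) gives $\mathrm{MSE}\ge cr\ge cR'$. If $r<R'$, then (8) shows that each sample with $x_i^1<0$ has $\alpha_i\ge c\sqrt{R'}$ with probability at least $1/2$. Again $\mathrm{MSE}\ge cR'$.

Conversely, for $g\in\mathcal D$ the average of $\beta_i(r)^2$ is at most $\int_0^42\theta\,(Cr/\theta)\,d\theta\le Cr$. So (11) with $r=R'$ gives $\mathrm{MSE}\le CR'$. We have proved the following.

**Theorem 1.** *Let the noise be Gaussian with $\sigma\ge Cr_0$. On the wedge, ordinary and total least squares on disks satisfy:*

* *$\mathrm{MSE}\ge c\,\nu^{1/(d+3)}$ for every common radius that is independent of the noise;*
* *$\mathrm{MSE}\ge c\,\nu^{1/(d+2)}$ whenever each sample picks its radius, by any rule, from a list $r_i,r_i/2,\dots$ that is independent of the noise.*

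*For every $g\in\mathcal D$, ordinary least squares attains each of these orders with radii that may depend on $g$ but not on the noise.*

Spheres are no better in the small noise regime considered in [15]. Suppose that $|n_j|\le n$ for all $j$. Take the points within distance $r$ of $(x_i,z_i)$, where $C(n+r_0)\le r\le1$. If $-r/8\le x_i^1<0$ on the wedge, this sphere contains all samples over the two small disks, so (9) holds. The noise changes that entry by at most $rn$, so (7) gives $\alpha_i\ge c$. Thus every choice of radii in this range, even one that depends on the noise, has $\mathrm{MSE}\ge c(n+r_0)$. With $\sigma\le n$, this is at least $c\,\nu^{1/(d+2)}$.

## 4. Normal Estimation with Elliptical Neighborhoods

By (4) and (6), a thin flat region is usually long. We would like to find such a region from the data and average the noise over it. Until Section 4.4 we assume that $g\in\mathcal C$ and take $G=g$.

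### 4.1. Flatness Test

Fix a sample $i\in I$ and an ellipsoid $E=AB$, with $A$ symmetric positive definite and $tB\subset E\subset B$. We use the coordinates $u=A^{-1}(x-x_i)$.

Let $w_0=0$, and let $w_1,\dots,w_{d+1}$ be the vertices of a regular simplex centered at $0$ with $|w_j|=1/2$. *Cluster* $j$ consists of the samples with $|u-w_j|\le\eta$. Put $\gamma=1/(4d)$. We choose the constant $\eta\le\gamma/(4d+4)$ so small that any points $u_j\in w_j+\eta B$ have two properties:

* the simplex $u_1\dots u_{d+1}$ contains $\gamma B$;
* the barycentric coordinates $\lambda_j$ of $u_0$ in this simplex are at least $1/(2d+2)$.

Let $q=2d^3$, and assume $t\ge C_1r_0$ for a large constant $C_1$. By (1), we can split each cluster, without looking at the heights, into $4q$ parts of at least $c\rho|E|$ samples. Taking one part from each cluster, we form $4q$ disjoint *blocks*.

Within a block, let $(u_j,\zeta_j)$ be the centroid of part $j$. Let $\ell$ be the affine function with $\ell(u_j)=\zeta_j$ for $j\ge1$. The block reports the slope $a=\nabla\ell$ and the gap
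$$T=\ell(u_0)-\zeta_0 .$$
The gap is an averaged version of the point-to-plane distance used to estimate curvature in [11, 15].

To analyze it, put $\psi(u)=g(x_i+Au)-g(x_i)-\nabla g(x_i)\cdot Au$. This function is convex and nonnegative, and $\psi(0)=0$. Let $\bar\psi_j$ and $\bar n_j$ be the averages of $\psi$ and of the noise over part $j$. Define
$$H=\max_{j\ge1}\bar\psi_j,\qquad \bar n=\max_{j\ge0}|\bar n_j|,\qquad \delta(E)=\max_{y\in E}\Delta_{x_i}(y).$$
By Jensen's inequality, $\psi(u_j)\le H$ for $j\ge1$. Hence $\psi\le H$ on $\gamma B$, and $\bar\psi_0\le\eta H/\gamma\le H/(4d+4)$. The affine part of $g$ cancels from the gap, so
$$T=\sum_{j\ge1}\lambda_j(\bar\psi_j+\bar n_j)-\bar\psi_0-\bar n_0 .$$
Using (2), we obtain
$$\frac H{4d+4}-2\bar n\le T\le H+2\bar n,\qquad \tfrac12\,\delta(\gamma E)\le H\le\delta(E). \tag{12}$$
The vector $a-A\nabla g(x_i)$ is the gradient of an affine function that is at most $H+\bar n$ in absolute value at $u_1,\dots,u_{d+1}$, and hence on $\gamma B$. Thus
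$$|a-A\nabla g(x_i)|\le(H+\bar n)/\gamma. \tag{13}$$

We say that $E$ *passes* if at least $3q$ of its blocks have $T\le3h$. The slope estimate from $E$ is $A^{-1}$ times the coordinatewise median of the vectors $a$ over all $4q$ blocks.

### 4.2. Estimating the Neighborhood Shape

Call two centered ellipsoids *close* if each lies inside twice the other. Let $\mathcal E_t$ be a maximal family of centered ellipsoids between $tB$ and $B$, no two of them close. We select a passing member of largest volume. If no member passes, we report slope $0$.

We need a packing bound. Suppose that $A$ and $A'$ have eigenvalues in $[s_1,s_2]$ and $\|A-A'\|\le s_1$. Then $AB\subset A'B+s_1B\subset2A'B$, and likewise $A'B\subset2AB$. So a family with semiaxes in $[s_1,s_2]$ and no close pair has at most $(3s_2/s_1)^{d^2}$ members. In particular, $\#\mathcal E_t\le(3/t)^{d^2}$.

Assume that $2\sqrt d\,tB\subset S_i$. John's ellipsoid of $S_i$ contains $2tB$, so half of it is close to some $E^*\in\mathcal E_t$. Then
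$$E^*\subset S_i\subset4\sqrt d\,E^* .$$
Put $\omega(E)=\max(1,\delta(\gamma E)/h)$. Call a block of $E$ *calm* if $\bar n\le\omega(E)h/(32d+32)$. Call $E$ *disturbed* if at least $q$ of its blocks are not calm.

Suppose that no member with $|E|\ge|E^*|$ is disturbed. We have $\delta(E^*)\le h$ and $\omega(E^*)=1$, so $E^*$ passes by (12). The selected ellipsoid $E$ therefore has $|E|\ge|E^*|$. At least $2q+1$ of its blocks are calm and have $T\le3h$. For each of these blocks, (12) gives
$$\tfrac12\,\delta(\gamma E)\le H\le12(d+1)h+\omega(E)h/4 .$$
It follows that $\omega(E)\le48(d+1)$, and hence $H+\bar n\le Ch$. These blocks are a majority, so by (13) the median lies within $Ch$ of $A\nabla g(x_i)$. Since $\|A^{-1}\|\le1/t$, the slope error is at most $C_0h/t$ for a constant $C_0\ge1$.

It remains to bound the probability of a disturbance. The blocks of one ellipsoid are independent. By Chebyshev's inequality, a member with $|E|\ge|E^*|$ is disturbed with probability at most
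$$C\left(\frac\nu{\omega(E)^2h^2|S_i|}\right)^q .$$
If also $\omega(E)\le2^l$, then convexity gives $2^{-l}\gamma E\subset S_i$, so $E\subset C2^lE^*$. Apply a linear map that takes $E^*$ to $B$. It preserves closeness, and the image of $E$ has semiaxes between $(C2^l)^{1-d}$ and $C2^l$. Hence there are at most $C2^{ld^3}$ such members.

Summing over the ranges $2^{l-1}<\omega(E)\le2^l$ for $l\ge0$, and using $q\ge2$, we bound the probability of any disturbance by
$$\min\left\{1,\ C\Big(\frac\nu{h^2|S_i|}\Big)^q\sum_{l\ge0}2^{l(d^3-2q)}\right\}\le\frac{C\nu^2}{h^4|S_i|^2}.$$

We sum this over the samples using (6), and count the samples with $2\sqrt d\,tB\not\subset S_i$ using (4). For $h\le1$ and $2\sqrt d\,t\le1$, the expected fraction of samples with slope error above $C_0h/t$ is at most
$$C\,\frac{t^2}h+C\,\frac{\nu^2}{h^{d+4}}. \tag{14}$$

### 4.3. Error Bound for the Estimated Normals

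For a target accuracy $\theta\le1$, we choose
$$t=t(\theta)=\max\left\{C_1r_0,\ \Big(\frac{\nu^2}{\theta^{d+3}}\Big)^{1/(d+5)}\right\},\qquad h=\theta t. \tag{15}$$
Both terms in (14) are then at most $Ct/\theta$, which has the order of
$$\Phi_\nu(\theta)=\nu^{2/(d+5)}\,\theta^{-p}+\frac{r_0}\theta,\qquad p=\frac{2(d+4)}{d+5}\in(1,2).$$
If $2\sqrt d\,t>1$, then $\Phi_\nu(\theta)\ge c$, and we simply report slope $0$. Algorithm 1 combines the estimates for all targets.

> **Algorithm 1.** Normal at sample $i$
>
> 1. Let $\theta_j=2^{-j}$ for $0\le j\le\lceil\log_2(1/r_0)\rceil$.
> 2. For each $j$, compute $t$ and $h$ from (15) with $\theta=\theta_j$. Let $v_j$ be the slope from a largest passing member of $\mathcal E_t$.
> 3. Find the largest $k$ such that $|v_j-v_{j-1}|\le3C_0\theta_j$ for all $1\le j\le k$.
> 4. Return the direction of $(-v_k,1)$.

Suppose that $|v_j-\nabla g(x_i)|\le C_0\theta_j$ for all $j\le l$. Then $k\ge l$, and
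$$\alpha_i\le C_0\theta_l+3C_0\sum_{j>l}\theta_j\le4C_0\theta_l .$$
Hence $F(4C_0\theta_l)\le C\sum_{j\le l}\Phi_\nu(\theta_j)\le C\Phi_\nu(\theta_l)$. For $\theta\le Cr_0$, the bound $F(\theta)\le C\Phi_\nu(\theta)$ is trivial. Since $p<2$, the function $\theta\,\Phi_\nu(\theta)$ is integrable at $0$, and we obtain the following.

**Theorem 2.** *For every $g\in\mathcal C$ and all independent mean zero noise of variance at most $\sigma^2$, Algorithm 1 satisfies*
$$F(\theta)\le C\,\Phi_\nu(\theta)\ \text{ for all }\theta>0,\qquad \mathrm{MSE}\le C\big(\nu^{2/(d+5)}+r_0\big).$$

### 4.4. Surfaces with Concave Edges

For $g\in\mathcal D$, a small gap no longer certifies flatness. We instead fit the whole surface, and use the flat regions only in the analysis. We assume sub-Gaussian noise, meaning that $\mathbb E\,e^{sn_i}\le e^{\sigma^2s^2/2}$ for all real $s$. This covers Gaussian noise, and mean zero noise bounded by $\sigma$.

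Ellipsoids become halfspaces when points are lifted by the monomials of degree at most two. They therefore cut out at most $m^C$ subsets of the samples. By a union bound, there is a constant $C_2$ such that, with probability at least $1-1/m$, every such subset $Q$ satisfies
$$\Big|\sum_{j\in Q}\big(z_j-g(x_j)\big)\Big|\le C_2\,\sigma\sqrt{\#Q\,\log m}. \tag{16}$$

We find a function $\hat g\in\mathcal D$ that satisfies all the constraints (16) in place of $g$, and report its normals. If there is none, we report vertical normals. This is a convex feasibility problem of polynomial size, whose unknowns are the values and subgradients of two convex functions at the samples.

Suppose that (16) holds for $g$. Put $f=\hat g-g$ and $\nu'=\nu\log m$. Let $G$ be the sum of the four convex functions that make up $\hat g$ and $g$. Given $\theta\le1$, choose $t$ and $h$ by (15) with $\nu'$ in place of $\nu$. As before, we may assume $2\sqrt d\,t\le1$.

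The bounds (4) and (6) are deterministic, so they apply to this random $G$. They show that
$$2\sqrt d\,tB\subset S_i\qquad\text{and}\qquad|S_i|\ge\nu'/h^2$$
for all but a fraction $Ct^2/h+C\nu'^2/h^{d+4}\le C\Phi_{\nu'}(\theta)$ of the samples.

For such a sample, form the clusters of Section 4.1 in John's ellipsoid $AB$ of $S_i$. Each cluster is cut out by an ellipsoid and has at least $c\rho|S_i|$ points. By (16) for $g$ and $\hat g$, the average of $f$ over each cluster is at most $Ch$ in absolute value. By (3), the affine function $f(x_i)+\nabla f(x_i)\cdot Au$ is then at most $Ch$ in absolute value at the cluster centroids, and hence on $\gamma B$. Thus
$$\alpha_i\le|\nabla f(x_i)|\le Ch/t=C\theta .$$
The event that (16) fails has probability at most $1/m\le Cr_0$. Rescaling $\theta$ and integrating, we obtain the following.

**Theorem 3.** *For every $g\in\mathcal D$ and independent sub-Gaussian noise, this estimator satisfies*
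$$F(\theta)\le C\,\Phi_{\nu\log m}(\theta)\ \text{ for all }\theta>0,\qquad \mathrm{MSE}\le C\big((\nu\log m)^{2/(d+5)}+r_0\big).$$

## 5. Normal Estimation by Any Method

We now show that Theorem 2 cannot be improved. The noise in this section is Gaussian.

### 5.1. Modeling a Curved Fillet

Let $0<t\le a\le1/d^2$, and put $\tau=t/a$ and $h=\tau t$. Then $t\le\sqrt h\le1/d$. Write $x=(x^1,x')$, and define on $2B$
$$g_0(x)=\tfrac14\Big(\varphi(x^1)+\tfrac12|x'|^2\Big),\qquad \varphi'(s)=\min\{1,\max\{0,s/a\}\}.$$
This surface has a curved edge, rounded by a fillet of width $a$.

Pack the set $[0,a]\times[0,1/d]^{d-1}\subset B$ with boxes of size $t\times\sqrt h\times\dots\times\sqrt h$ and total volume at least $ca$. Fix a smooth function $\chi$, supported in the open unit cube, that equals $u^1-\frac12$ on the middle cube $[\frac14,\frac34]^d$. On each box we add $\pm\epsilon h\chi(u)$ to $g_0$, where $u$ denotes the coordinates that make the box a unit cube.

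In these coordinates, the Hessian of $g_0$ is $h/4$ times the identity. For a small constant $\epsilon$, every choice of signs gives a Hessian between $0$ and $h/2$ times the identity. The added slope is at most $C\epsilon\tau$, while $|\nabla g_0|\le\sqrt5/4$. So all the resulting functions belong to $\mathcal C$, and their gradients are $(1/a)$-Lipschitz on $2B$.

Flipping one sign changes the slope by $2\epsilon\tau$ on the middle part of its box, and so turns the normal there by at least $\epsilon\tau$. There are two cases in which the data cannot reliably detect a flip.

**(i)** Suppose that $t\ge8r_0$ and $\tau^{d+3}t^{d+5}\le\nu^2$. By (1), the Kullback–Leibler divergence between the two laws of the data is at most
$$C\rho\,t\,h^{(d-1)/2}\cdot\frac{\epsilon^2h^2}{\sigma^2}=C\epsilon^2\,\frac{(\tau^{d+3}t^{d+5})^{1/2}}\nu\le\frac12$$
for small $\epsilon$. By Pinsker's inequality, their total variation distance is at most $1/2$. By (1), the middle parts of the boxes contain a fraction at least $ca$ of $I$.

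**(ii)** Suppose that the sample is the grid and $t=r_0/\sqrt d$. Replace the boxes by the slabs $jt\le x^1\le(j+1)t$ inside the fillet, and $\chi$ by its one-variable version. The bounds on the slope and the Hessian still hold. Every grid point of a slab lies on its middle plane, where the bump vanishes, so a flip does not change the law of the data. The slabs again contain a fraction at least $ca$ of $I$.

At a sample in a middle part, no estimate is within $\epsilon\tau/3$ of both possible normals. The two probabilities of a larger error therefore sum to at least $1/2$. We average over independent uniform signs and sum over the samples. In either case, every algorithm has
$$F(\epsilon\tau/3)\ge ca\qquad\text{and}\qquad\mathrm{MSE}\ge ca\tau^2 \tag{17}$$
for some choice of signs.

### 5.2. Error Bound for All Algorithms

Given $\theta\le\epsilon/3$, put $\tau_0=3\theta/\epsilon$. On the grid, case (ii) with $a=\min(t/\tau_0,1/d^2)$ has $\tau\ge\tau_0$, and gives $F(\theta)\ge c\min(1,r_0/\theta)$.

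Next take
$$t=\min\left\{\Big(\frac{\nu^2}{\tau_0^{d+3}}\Big)^{1/(d+5)},\ \frac{\tau_0}{d^2}\right\},\qquad a=t/\tau_0 .$$
Then $a$ has order $\min(1,\nu^{2/(d+5)}\theta^{-p})$. If $t\ge8r_0$, case (i) gives $F(\theta)\ge ca$. If $t<8r_0$, then $a\le C\min(1,r_0/\theta)$, so the previous bound already gives $F(\theta)\ge ca$. Taking $\theta=\epsilon/3$ bounds the MSE.

**Theorem 4.** *Let the noise be Gaussian and let the sample be the grid. For every algorithm and every $0<\theta\le c$,*
$$\sup_{g\in\mathcal C}F(\theta)\ge c\min\{1,\Phi_\nu(\theta)\},\qquad \sup_{g\in\mathcal C}\mathrm{MSE}\ge c\big(\nu^{2/(d+5)}+r_0\big).$$
*If $\nu^{2/(d+5)}\ge8r_0$, the second bound holds for every evenly distributed sample.*

Together with Theorems 1 and 2, this gives the table in Section 1. Three cases are worth noting.

* For curves, $1/(d+2)=2/(d+5)=1/3$. When $\sigma\ge Cr_0$, the best radius at each point is optimal among all methods.
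* For surfaces, the optimal MSE has order $\nu^{2/7}+r_0$, while the best radii give $\nu^{1/4}=\sqrt{\sigma r_0}$. The ratio tends to zero whenever $\nu\to0$ and $\sigma/r_0\to\infty$.
* For surfaces with fixed noise, an RMS error $\alpha$ requires on the order of $\alpha^{-10}$ samples with a common radius, $\alpha^{-8}$ with the best radii, and $\alpha^{-7}$ with the best algorithm.

### 5.3. Effect of a Curvature Bound

We finally restore the curvature parameter of [15]. Let $\mathcal C_\kappa$ consist of the $g\in\mathcal C$ whose gradient is $\kappa$-Lipschitz on $2B$. We assume that $\kappa$ is known and that
$$d^2\le\kappa\le\big(\nu^{2/(d+5)}+r_0\big)^{-1}. \tag{18}$$

For the upper bound, we run Algorithm 1 with $t=\max\{t(\theta),\theta/(4d\kappa)\}$ and $h=\theta t$. The two entries of the maximum agree at a single value $\theta_*$, which has order $(\nu^2\kappa^{d+5})^{1/(2d+8)}+\kappa r_0$.

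For $\theta\le\theta_*$, the fraction of failures is at most $Ct(\theta)/\theta\le C\kappa^{-1}(\theta_*/\theta)^p$. For $\theta>\theta_*$, the inequality $\Delta_{x_i}(y)\le\kappa|y|^2$ shows that every $S_i$ contains $2\sqrt d\,tB$. The first term of (14) is then absent, and the second is at most $C\kappa^{-1}(\theta_*/\theta)^{2d+8}$. Combining the targets as in Section 4.3 gives
$$F(\theta)\le C\kappa^{-1}\min\big\{(\theta_*/\theta)^p,\ (\theta_*/\theta)^{2d+8}\big\},$$
and so $\mathrm{MSE}\le C\theta_*^2/\kappa$.

For the lower bound, we use (17) with $a=1/\kappa$. Case (ii) gives $\mathrm{MSE}\ge c\kappa r_0^2$. Now take $\tau=(\nu^2\kappa^{d+5})^{1/(2d+8)}$ and $t=\tau a$, so that $\tau^{d+3}t^{d+5}=\nu^2$. If $t\ge8r_0$, case (i) gives $\mathrm{MSE}\ge c\tau^2/\kappa$. Otherwise $\tau^2/\kappa\le64\kappa r_0^2$, and case (ii) suffices. Condition (18) ensures $t\le a\le1/d^2$ in both constructions.

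**Theorem 5.** *For Gaussian noise on the grid and a known $\kappa$ satisfying (18), the smallest worst case MSE over $\mathcal C_\kappa$ has order*
$$\kappa^{1/(d+4)}\,\nu^{2/(d+4)}+\kappa r_0^2 .$$

In $\mathbb R^3$ the first term is $\kappa^{1/6}(\sigma^2/\rho)^{1/3}$. Balancing the curvature and sampling terms of the pointwise bound in [15], with one global $\kappa$, gives a squared error of order $\kappa^{4/3}(\sigma^2/\rho)^{1/3}$. On average over a convex surface, the exponent of $\kappa$ can thus be lowered from $4/3$ to $1/6$, and no further.

## 6. Conclusions

We have found the optimal error of normal estimation for convex height fields of bounded slope, sampled evenly with independent noise in the heights. Choosing a radius at each point, as proposed in [15], gains a power of the sample size over a common radius. The best such choice is optimal for curves. For surfaces it is not, and adapting the shape of the neighborhood closes the remaining gap.

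Several questions remain. We do not know whether the logarithm in Theorem 3 is needed. Our estimators examine polynomially many ellipsoids, and we have not tried to make them fast or to tune their constants. Our upper bounds also rely on a known noise direction, and do not cover noise that moves the samples sideways across an edge.
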